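# Conditioning on an Auxiliary Statistic: An Exact Criterion for Normal Approximation and Two-sample Inference

Claude

*Autonomous unpublished manuscript*

*Abstract:* Many two-sample multiple testing methods weight each $p$-value by an auxiliary statistic computed from the same observations. They need the test statistic to remain approximately standard normal given the auxiliary statistic, which zero correlation does not ensure. We determine when this holds for a sum of i.i.d. terms with finite variance and any symmetric auxiliary statistic that can be merged across subsamples. No density or lattice assumption is made. The sum splits into a part that the auxiliary statistic determines exactly at every sample size, and a part that is conditionally normal in the limit. Under exponential moments, we also prove a conditional Cramér-type theorem that involves the auxiliary statistic only through the variances of conditional means. For independent locations, bounded weights and known variances, the same criterion separates asymptotic false discovery rate control, over an explicit range of dimensions, from a false discovery rate that can tend to one. We show that a conditional approximation previously stated for estimated variances fails on binary data. A modified procedure is valid for $m$ independent locations, $n$ subjects, bounded weights and sub-exponential noise when $\log m=o(n^{1/3})$.

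## 1. Introduction

Studies in neuroimaging and genomics often compare two groups of subjects at a very large number of locations. Some measurements are continuous, such as fractional anisotropy along a white matter tract. Others are discrete, such as lesion indicators and read counts. In both cases, a popular way to gain power is to let the overall level of the measurements decide which locations receive priority. This uses the same data twice, and the question is when doing so is harmless.

To be specific, let $\mathcal S$ be a set of $m$ locations. We observe two independent samples of i.i.d. subjects,
$$Y_{i,d}(s)=\beta_d(s)+\varepsilon_{i,d}(s),\qquad i=1,\dots,n_d,\quad d=1,2,\quad s\in\mathcal S,$$
where the noise has mean zero and variance $\sigma_{s,d}^2>0$. We take $n=n_1\le n_2$, test $H_0(s):\beta_1(s)=\beta_2(s)$ at every location, and write $\mathcal S_0$ for the null locations. The primary and auxiliary statistics are
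$$T(s)=\frac{\bar Y_1(s)-\bar Y_2(s)}{(\hat\sigma_{s,1}^2/n_1+\hat\sigma_{s,2}^2/n_2)^{1/2}},\qquad
U(s)=\frac{\sum_{d}n_d\bar Y_d(s)/\sigma_{s,d}^2}{(\sum_d n_d/\sigma_{s,d}^2)^{1/2}},\tag{1.1}$$
where $\hat\sigma^2_{s,d}$ is the sample variance with divisor $n_d$. Let $\hat U(s)$ be $U(s)$ with sample variances plugged in. Undefined statistics are set to zero. The $p$-value is $p(s)=2\bar\Phi(|T(s)|)$, where $\bar\Phi=1-\Phi$ is the normal tail.

Several methods use such a pair to control the false discovery rate (FDR; Benjamini and Hochberg, 1995). Liu (2014) screened the hypotheses with an uncorrelated statistic. Cai, Sun and Wang (2019) ranked them with a bivariate model. Xia, Cai and Sun (2020) cut the auxiliary statistic into a few groups and weighted each group. Ma, Xia and Li (2022) extended the spatial weights of Cai, Sun and Xia (2022) to the NAPA procedure, whose weights vary continuously with $\hat U(s)$. This step calls for the null law of $T(s)$ given the *exact value* of the auxiliary statistic. Their Proposition 1 asserts that this law has normal tails for all sub-exponential noise when $\log m=o(n^{1/5})$. We show that the assertion is false in that generality.

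In this article, we characterize when exact conditioning preserves the normal limit. We treat every symmetric statistic whose value on a sample can be computed from its values on two complementary subsamples. Call a function of one observation *additive* if its sample total can be recovered exactly from this statistic at every sample size. Our first result shows that, for i.i.d. data with finite variance, additive functions are the only obstruction. A standardized sum is conditionally standard normal in the limit if and only if its summand is uncorrelated with all of them. Our second result gives the relative error in the tails under exponential moments, and neither of its two range conditions can be relaxed in general.

We then turn to weighted testing with independent locations, bounded weights and comparable group sizes. With $U(s)$ and fixed sub-exponential noise laws, the FDR is controlled for $\log m=o(n^{1/3})$ if either law has an absolutely continuous component. For integer-valued data, it is controlled for all admissible weights if and only if the ratio of the two variances is rational. With $\hat U(s)$ and a small bandwidth, NAPA can have FDR tending to one on fair coin tosses. We repair this with a pilot sample and a vanishing amount of added noise.

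Conditional limit theorems for sums go back to Steck (1957); see also Holst (1981), Janson (2001), and Dey and Terlov (2023). Conditional tail approximations were obtained by Skovgaard (1987) and by Gamboa, Klein and Prieur (2012). These works condition on a lattice variable or on one with a sufficiently regular density. We know of no earlier description of the conditional limit without such structure, and Section 2.3 shows that the classical regression formula can then be wrong. Our proofs use no local limit theorem for the conditioning variable in the general case. They borrow the Hoeffding-decomposition contraction for partial sums from Dembo, Kagan and Shepp (2001); see Johnson (2020) for its spectral form. Additive functions also index the general exponential families of Lauritzen (1988). The final step from a complex moment generating function to tail probabilities is in the spirit of Statulevičius (1966).

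Section 2 gives the two general theorems. Section 3 describes the testing procedure, and Section 4 establishes its error rates. All proofs are in the Supplementary Appendix.

## 2. Conditional Normal Approximation

We first identify the conditional limit, then bound the relative error in the tails, and finally specialize to conditioning on a sum.

### 2.1 Mergeable statistics and additive functions

Let $X_1,X_2,\dots$ be i.i.d. in any measurable space. Call a sequence of statistics $U_k=u_k(X_1,\dots,X_k)$ *mergeable* if each $u_k$ is symmetric and, for all $k,l\ge1$, $U_{k+l}$ is a measurable function of
$$u_k(X_1,\dots,X_k)\quad\text{and}\quad u_l(X_{k+1},\dots,X_{k+l}).$$
Examples are sums of vectors of any dimension, maxima, histograms, and the sample mean together with the sample covariance matrix.

Let $L_0^2$ be the Hilbert space of centered, square-integrable functions of one observation. For $f\in L_0^2$, put
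$$T_k(f)=k^{-1/2}\sum_{i=1}^k f(X_i),\qquad \lambda_k(f)=\operatorname{Var}\big[\mathsf E\{T_k(f)\mid U_k\}\big].$$
The additive functions form the closed subspace
$$\mathcal H=\{h\in L_0^2:\ T_k(h)\text{ is almost surely a function of }U_k\text{ for every }k\ge1\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

**Theorem 1.** *Suppose the $X_i$ are i.i.d., $\{U_k\}$ is mergeable, and $f\in L_0^2$. Then:*

*(a) $\lambda_k(f)$ is nonincreasing in $k$ and converges to $\|\Pi f\|^2$.*

*(b) The conditional law of $T_n(f)-T_n(\Pi f)$ given $U_n$ converges weakly, in probability, to $N(0,\|f-\Pi f\|^2)$.*

*(c) If $\|f\|=1$, then $\sup_t|\Pr\{T_n(f)\le t\mid U_n\}-\Phi(t)|\to0$ in probability if and only if $\Pi f=0$.*

Three points deserve comment. First, $T_n(\Pi f)$ is a function of $U_n$, so (b) describes the entire conditional law of $T_n(f)$. Second, the result is a zero-one law: after the exactly computable part of a sum is removed, the rest is asymptotically independent of every function of $U_n$. Third, nothing is assumed about the law, moments or dimension of $U_n$.

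### 2.2 Relative error in the tails

Multiple testing needs accuracy at thresholds of order $(\log m)^{1/2}$. The next theorem is nonasymptotic and does not require identical distributions.

Let $X_1,\dots,X_n$ be independent. To each interval $I\subset\{1,\dots,n\}$ attach a $\sigma$-field $\mathcal U_I\subset\sigma(X_i:i\in I)$. We require $\mathcal U_I\subset\mathcal U_{I'}\vee\mathcal U_{I''}$ whenever $I$ is split into two intervals $I'$ and $I''$. Write $\mathcal U=\mathcal U_{\{1,\dots,n\}}$.

**Theorem 2.** *Let $f_i=f_i(X_i)$ be centered, with $\sum_i\operatorname{Var}(f_i)=n$ and $\mathsf E e^{|f_i|/K}\le2$. Suppose $\lambda_1\ge\dots\ge\lambda_n$ satisfy*
$$\operatorname{Var}\Big\{\mathsf E\Big(\sum_{i\in I}f_i\,\Big|\,\mathcal U_I\Big)\Big\}\le|I|\,\lambda_{|I|}\quad\text{for every interval }I.\tag{2.1}$$
*For $x\ge1$, put*
$$T=n^{-1/2}\sum_{i=1}^nf_i,\qquad\Lambda_n=\Big(\frac1n\sum_{k=1}^n\lambda_k^2\Big)^{1/2},\qquad\delta=x\big(\Lambda_n^{1/2}+n^{-1/6}\big).$$
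*There are $c,C>0$, depending only on $K$, such that if $\delta\le c$, then with probability at least $1-C\delta^{2/3}$,*
$$\sup_{0\le t\le x}\left|\frac{\Pr(T\ge t\mid\mathcal U)}{\bar\Phi(t)}-1\right|\le C\delta^{1/3}.$$

Thus bounds on conditional *means* over subsamples control the conditional *tail*. In the setting of Theorem 1 we take $\lambda_k=\lambda_k(f)$. Every sub-exponential $f$ with $\|f\|=1$ and $\Pi f=0$ then has a growing range of validity,
$$x^2\Lambda_n\to0,\qquad x=o(n^{1/6}).$$

Neither condition can be relaxed. For skewed summands the second is necessary even without conditioning (Feller, 1971, Section XVI.7). For the first, let $(f,Z)$ be bivariate normal with squared correlation $\lambda<1$, and condition on the sum of the $Z_i$. Then $\Lambda_n=\lambda$, and the conditional law is $N(\lambda^{1/2}L,1-\lambda)$ with $L$ standard normal. On $\{L\le-1\}$, the tail ratio at $x$ is at most $\exp(-x\lambda^{1/2})$.

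### 2.3 An illustration

**Proposition 1.** *Let $U_k=\sum_{i\le k}Z(X_i)$ for a real function $Z$, and let $f\in L_0^2$.*

*(a) Suppose the law of $Z$ is lattice or has a nonzero absolutely continuous component. If $\mathsf E(f^4+Z^4)<\infty$ and $\operatorname{Cov}(f,Z)=0$, then $\lambda_k(f)=O(k^{-1/3})$.*

*(b) Suppose $Z$ is discrete with set of atoms $A\ni z_0$. Then $\mathcal H$ consists of the members of $L_0^2$ of the form $\chi(Z-z_0)+\text{constant}$, where $\chi$ is a real homomorphism on the additive group generated by $A-z_0$.*

*(c) If $Z$ takes finitely many values and $\Pi f=0$, then $\lambda_k(f)=O(k^{-1})$.*

In cases (a) and (c), $\Lambda_n=O(n^{-1/3})$. For sub-exponential $f$, Theorem 2 then covers the full classical range $x=o(n^{1/6})$.

Outside these cases, zero correlation can be far from sufficient, even under Cramér's continuity condition. Rudin (1960) constructed a compact set, linearly independent over the rationals, that carries a law whose characteristic function vanishes at infinity. If $X=Z$ has this law, the sum determines the whole unordered sample, and so $\mathcal H=L_0^2$.

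## 3. Two-sample Testing Procedure

We now describe a general weighted procedure, show why plugging in the sample variances is unsafe, and give a replacement.

### 3.1 Weighted multiple testing

Fix $\alpha\in(0,1)$ and $\tau\in(0,1]$. Given weights $w(s)\ge0$, let $R$ be the largest $r\in\{0,\dots,m\}$ such that at least $r$ locations satisfy
$$p(s)\le\min\{\tau,\ \alpha w(s)r/m\}.\tag{3.1}$$
Reject the locations that satisfy (3.1) with $r=R$. The FDR is $\mathsf E\{V/\max(R,1)\}$, where $V$ counts the rejected nulls. For $\tau=1$ this is the procedure of Genovese, Roeder and Wasserman (2006). Censoring at $\tau<1$ allows the weights to be learned from the large $p$-values (Li and Barber, 2019; Ignatiadis and Huber, 2021).

### 3.2 Estimation of the variances

NAPA estimates the non-null probability by
$$\hat\pi(s)=1-\frac{\sum_{s'}v(s,s')\,\mathsf I\{p(s')>\tau\}}{(1-\tau)\sum_{s'}v(s,s')},\tag{3.2}$$
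truncated to $[\xi,1-\xi]$. With a Gaussian kernel, $v(s,s')=\exp(-D^{\sf T}H^{-1}D/2)$, where $D=(s-s',\hat U(s)-\hat U(s'))$ and $H$ is a positive definite bandwidth matrix with last diagonal entry $h_U^2$. NAPA rejects when $p(s)\le t\hat\pi(s)/\{1-\hat\pi(s)\}$. Here $t\le1$ is the largest value for which $t\sum_s\hat\pi(s)\le\alpha\max\{R(t),1\}$, and $R(t)$ is the number of rejections.

**Proposition 2.** *Suppose all $Y_{i,d}(s)$ are independent Bernoulli$(1/2)$ variables, $n_1=n_2=n$, $m\to\infty$, and $\log m=o(n^{1/3})$. Let $N(s)$ be the total number of ones at $s$. Then*
$$\max_{s}\left|\frac{2n\hat U(s)^2}{2n+\hat U(s)^2}-N(s)-\frac{T(s)^2}{4}\right|\to0\quad\text{in probability}.\tag{3.3}$$
*If $\tau\in[1/2,1)$ and $\xi\in(0,\alpha/6]$ are fixed and $nh_U^2\log m\to0$, then the FDR of NAPA tends to one.*

Since $N(s)$ is an integer, $\hat U(s)$ asymptotically reveals $T(s)^2$ modulo 4. Consider the event that the first term in (3.3) has fractional part in $[0.2,0.6]$. Its probability is bounded away from zero, and given this event the probability of $|T(s)|\le0.8$ tends to zero.

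This contradicts the conditional approximation in Proposition 1 of Ma, Xia and Li (2022), whose assumptions the model meets when $\log m=o(n^{1/5})$. We do not claim that the model meets the further smoothness conditions of their FDR theorems. The bandwidth condition is not extreme: the usual order $h_U\asymp m^{-1/5}$ satisfies it once $m\ge n^3$.

The statistic $\hat U(s)$ is nonlinear in the two sample totals. The following procedure restores linearity and then smooths out the additive functions.

> **Algorithm 1.**
>
> *Step 1.* Set aside $\lceil n^{5/6}\rceil$ subjects from each group, and compute their sample variances $\tilde\sigma_{s,d}^2$, replacing zeros by one.
>
> *Step 2.* From the remaining subjects, compute $T(s)$ and $p(s)$, and compute $U(s)$ with $\tilde\sigma_{s,d}$ in place of $\sigma_{s,d}$.
>
> *Step 3.* Add to each $U(s)$ an independent $N(0,\nu^2)$ variable, where $\nu=\{(\log m)^3/n\}^{1/5}$.
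>
> *Step 4.* Form weights from these auxiliary statistics and apply (3.1).

## 4. Theoretical Properties

We first study $U(s)$ with known variances, and then Algorithm 1. Throughout, $m,n\to\infty$ and $K\ge1$ is fixed.

### 4.1 Error rate control with known variances

We use three regularity conditions.

**(C1)** $n\le n_2\le Kn$. For all $s\in\mathcal S_0$ and $d=1,2$, we have $K^{-1}\le\sigma_{s,1}/\sigma_{s,2}\le K$ and $\mathsf E\exp\{|\varepsilon_{1,d}(s)|/(K\sigma_{s,d})\}\le2$.

**(C2)** The data at different locations are independent.

**(C3)** Each $w(s)$ lies in $[0,K]$. It is a measurable function of all the auxiliary statistics and of the indicators $\mathsf I\{p(s')>\tau\}$, $s'\ne s$.

Condition (C1) allows discrete and skewed noise and places no restriction on the means. Condition (C2) is stronger than the weak dependence assumed by Ma, Xia and Li (2022), and is used only for the FDR statements. Condition (C3) imposes no smoothness on the weights. For example, one may split the locations into two folds, compute (3.2) from the opposite fold, and rescale the odds $\hat\pi/(1-\hat\pi)$ to average one within each fold.

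At a null location, let $X=(\varepsilon_1,\varepsilon_2)$ contain one noise variable from each group, and put
$$f=\frac{\varepsilon_1-\varepsilon_2}{(\sigma_{s,1}^2+\sigma_{s,2}^2)^{1/2}},\qquad Z=\frac{\varepsilon_1}{\sigma_{s,1}^2}+\frac{\varepsilon_2}{\sigma_{s,2}^2}.\tag{4.1}$$
These are uncorrelated. Define $\Pi f$ and $\Lambda_n(s)$ from the sums of $Z$, as in Section 2. By Theorem 1, for fixed noise laws, $\Lambda_n(s)\to\|\Pi f\|^2$.

**Theorem 3.** *Suppose (C1) holds and $\{n^{-1/3}+\max_{s\in\mathcal S_0}\Lambda_n(s)\}\log m\to0$. Then, uniformly over $s\in\mathcal S_0$,*
$$\sup_{m^{-2}\le y\le1}\left|\frac{\Pr\{p(s)\le y\mid U(s)\}}{y}-1\right|\to0\quad\text{in probability}.\tag{4.2}$$
*If (C2) and (C3) also hold, then*
$$\mathrm{FDR}\le\frac\alpha m\sum_{s\in\mathcal S_0}\mathsf E\,w(s)+o(1).\tag{4.3}$$

**Theorem 4.** *Suppose (C1) and (C2) hold, and all locations are null with the same fixed pair of distributions. If $\Pi f\ne0$, then there are uniformly bounded weights $w(s)=w_n(U(s))$ with $\mathsf E\,w(s)=1$ for which $\mathrm{FDR}\to1$, however slowly $m\to\infty$.*

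For fixed noise laws, these theorems form a dichotomy. If $\Pi f=0$, all admissible weights are safe over a growing range of $m$. Otherwise no such range exists.

**Corollary 1.** *Suppose (C1) to (C3) hold, the null locations share a fixed pair of noise laws, and $\log m=o(n^{1/3})$. Then (4.2) and (4.3) hold in each of these cases:*

1. *The two noise laws are equal.*
2. *One of them has a nonzero absolutely continuous component.*
3. *Both have finite support and $\Pi f=0$.*
4. *The data are integer-valued and $\sigma_{s,1}^2/\sigma_{s,2}^2$ is rational.*

*If the data are integer-valued and this ratio is irrational, then $\Pi f=f$, and Theorem 4 applies under the global null.*

### 4.2 Error rate control of the data-driven procedure

**Theorem 5.** *Suppose (C1) to (C3) hold and $\log m=o(n^{1/3})$. Then Algorithm 1 satisfies (4.3).*

No condition on $\Pi f$ is needed, and the noise laws may vary with $s$ and $n$. Both the fraction of subjects set aside and the variance of the added noise tend to zero. The range matches the threshold that Liu and Shao (2014) found for normal calibration of unweighted $t$-tests.

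## Supplementary Appendix

Unmarked norms are $L^2$ norms. The constants $c$ and $C$ may change from line to line.

### S1. Proof of Theorem 1

**Part (a).** Define
$$D_k(\gamma)=\big\|T_k(\gamma)-\mathsf E\{T_k(\gamma)\mid U_k\}\big\|.$$
This is a continuous seminorm on $L_0^2$, and $\mathcal H=\bigcap_k\{D_k=0\}$.

Let $G$ be a centered function of $U_n$ with $\|G\|\le1$, and put $\gamma_G(X_1)=n^{1/2}\mathsf E(G\mid X_1)$. By symmetry, $\mathsf E\{T_n(f)G\}=\langle f,\gamma_G\rangle$. Hence
$$\lambda_n(f)^{1/2}=\max_G\langle f,\gamma_G\rangle.\tag{S.1}$$

Write the Hoeffding decomposition $G=\sum_{A\ne\emptyset}G_A$ into orthogonal terms indexed by subsets of $\{1,\dots,n\}$. Let $v_j=\sum_{|A|=j}\|G_A\|^2$. Then $\sum_jv_j\le1$ and $\|\gamma_G\|^2=v_1\le1$. For $k\le n$, put
$$G'=(n/k)^{1/2}\,\mathsf E(G\mid X_1,\dots,X_k)=(n/k)^{1/2}\sum_{A\subset\{1,\dots,k\}}G_A.$$
By mergeability and independence, $G'$ is a function of $U_k$. Its part of degree one is $T_k(\gamma_G)$. By symmetry, its part of degree $j$ has squared norm
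$$\frac nk\,v_j\binom kj\Big/\binom nj\le v_j(k/n)^{j-1}.$$
Thus $\|G'\|\le1$ and $\gamma_{G'}=\gamma_G$, so (S.1) gives $\lambda_n(f)\le\lambda_k(f)$. Moreover,
$$D_k(\gamma_G)^2\le\|T_k(\gamma_G)-G'\|^2\le k/n.\tag{S.2}$$

Let $G_n$ attain (S.1), and let $\gamma$ be a weak subsequential limit of $\gamma_{G_n}$. Continuous seminorms are weakly lower semicontinuous. So $\|\gamma\|\le1$, and (S.2) gives $D_k(\gamma)=0$ for every $k$. Therefore $\gamma\in\mathcal H$, and
$$\lim_n\lambda_n(f)^{1/2}=\langle f,\gamma\rangle\le\|\Pi f\|.$$
If $\Pi f\ne0$, the choice $G=T_n(\Pi f)/\|\Pi f\|$ gives the reverse inequality.

**Part (b).** Replacing $f$ by $f-\Pi f$, we may assume $\lambda_k=\lambda_k(f)\to0$. Fix $k$ and form $N=\lfloor n/k\rfloor$ disjoint blocks of size $k$. Let $W_j$ and $U^{(j)}$ be the values of $T_k(f)$ and $U_k$ on block $j$. Put
$$e_j=W_j-\mathsf E(W_j\mid U^{(j)}),\qquad s_j=\mathsf E(e_j^2\mid U^{(j)}).$$
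Then $\mathsf Es_j=\|f\|^2-\lambda_k$, and
$$\limsup_n\Big\|T_n(f)-N^{-1/2}\sum_je_j\Big\|\le\lambda_k^{1/2}.$$

Let $\mathcal B$ be generated by the $U^{(j)}$ and the leftover observations. It contains $\sigma(U_n)$, and the $e_j$ are independent given $\mathcal B$. Taylor expansion and dominated convergence give, for fixed $t$,
$$\mathsf E\big|\mathsf E(e^{\mathrm ite_j/\sqrt N}\mid U^{(j)})-e^{-t^2s_j/(2N)}\big|=o(1/N).$$
All these factors have modulus at most one. Multiplying over $j$ and using the law of large numbers,
$$\mathsf E\big(e^{\mathrm itN^{-1/2}\sum_je_j}\mid\mathcal B\big)\to e^{-t^2(\|f\|^2-\lambda_k)/2}\quad\text{in }L^1.$$
Conditional expectation contracts $L^1$, so
$$\limsup_n\mathsf E\big|\mathsf E(e^{\mathrm itT_n(f)}\mid U_n)-e^{-t^2\|f\|^2/2}\big|\le|t|\lambda_k^{1/2}+t^2\lambda_k/2.$$
Letting $k\to\infty$ shows that the left side is zero. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the conditional characteristic functions converge for almost every $t$. This implies weak convergence and proves (b).

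**Part (c).** Sufficiency follows from (b) and the continuity of $\Phi$. Conversely, the stated convergence makes $T_n(f)$ asymptotically independent of the $U_n$-measurable variable $T_n(\Pi f)$. Their joint normal limit has covariance $\|\Pi f\|^2$, which must therefore vanish. ∎

### S2. Proof of Theorem 2

Put $y=x\delta^{-1/3}\ge x$. Let $z$ be complex with $|z|\le4y$, and put $a=z/\sqrt n$. Then
$$|z|(\Lambda_n^{1/2}+n^{-1/6})\le4\delta^{2/3}.\tag{S.3}$$
In particular, $|a|$ is small when $\delta$ is small. Hence $\psi_i=\mathsf Ee^{af_i}=1+a^2\operatorname{Var}(f_i)/2+O(|a|^3)$, and
$$\prod_i\psi_i=e^{z^2/2}\{1+O(\delta^2)\}.\tag{S.4}$$

**Step 1: a recursion over subsamples.** For an interval $I$, define the centered variables
$$\Delta_I=\mathsf E\Big(\prod_{i\in I}\frac{e^{af_i}}{\psi_i}\,\Big|\,\mathcal U_I\Big)-1,\qquad Q_I=\Delta_I-a\,\mathsf E\Big(\sum_{i\in I}f_i\,\Big|\,\mathcal U_I\Big).$$
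For a single index, $\|Q_I\|^2\le C|a|^4$. By (2.1),
$$\|\Delta_I\|^2\le2|a|^2|I|\lambda_{|I|}+2\|Q_I\|^2.\tag{S.5}$$
Split $I$ into $I'$ and $I''$, and condition first on $\mathcal U_{I'}\vee\mathcal U_{I''}$. Independence gives
$$Q_I=\mathsf E\big(Q_{I'}+Q_{I''}+\Delta_{I'}\Delta_{I''}\mid\mathcal U_I\big).$$
The three terms are orthogonal, so
$$\|Q_I\|^2\le\|Q_{I'}\|^2+\|Q_{I''}\|^2+\|\Delta_{I'}\|^2\|\Delta_{I''}\|^2.\tag{S.6}$$

Let $r_l=\max_{|I|\le2^l}\|Q_I\|^2/|I|$ and $k_l=\lceil2^{l-1}\rceil$. An interval with $2^l<|I|\le2^{l+1}$ splits into two parts with sizes between $k_l$ and $2^l$. Since $4|I'||I''|\le|I|^2$, (S.5) and (S.6) yield
$$r_{l+1}\le r_l+2^{l+2}\big(|a|^4\lambda_{k_l}^2+r_l^2\big).$$
Sum over $l$ with $2^l<n$. We have $\sum_l2^{l+2}\le8n$, and monotonicity of $\lambda_k$ gives $\sum_l2^{l+2}\lambda_{k_l}^2\le16n\Lambda_n^2$.

Put $b=r_0+16|a|^4n\Lambda_n^2$. By (S.3), for small $\delta$,
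$$nb\le C|z|^4(n^{-1}+\Lambda_n^2)\le C\delta^{8/3}\le1/32.$$
Induction on $l$ now gives $r_l\le b+8n(2b)^2\le2b$. As $\lambda_n\le\Lambda_n$, (S.5) implies
$$\|\Delta_{\{1,\dots,n\}}\|^2\le2|z|^2\Lambda_n+4nb\le C\delta^{4/3}.$$

**Step 2: uniformity in $z$.** Using a regular conditional law of $T$, define
$$M(z)=e^{-z^2/2}\,\mathsf E(e^{zT}\mid\mathcal U).$$
Almost surely, this is analytic on a neighborhood of $\{|z|\le4y\}$. Step 1 and (S.4) give $\|M(z)-1\|\le C\delta^{2/3}$ on that disc. By Cauchy's formula,
$$\sup_{|z|\le3y}|M(z)-1|\le\frac2\pi\int_0^{2\pi}|M(4ye^{\mathrm i\theta})-1|\,d\theta.$$
By Chebyshev's inequality, the supremum is at most $\delta^{1/3}$ outside an event of probability at most $C\delta^{2/3}$. We work off that event. Cauchy's estimate then gives $|M'(z)|\le\delta^{1/3}/y$ for $|z|\le2y$.

**Step 3: inversion.** Fix $0\le t\le x$. Tilt the conditional law by $e^{tT}$, and let $F_t$ be the resulting distribution function of $T-t$. Its characteristic function is
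$$\varphi_t(v)=e^{-v^2/2}M(t+\mathrm iv)/M(t).$$
For $|v|\le y$, we have $|\varphi_t(v)-e^{-v^2/2}|\le C|v|e^{-v^2/2}/y$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives
$$\sup_u|F_t(u)-\Phi(u)|\le\frac1\pi\int_{-y}^y\frac{|\varphi_t(v)-e^{-v^2/2}|}{|v|}\,dv+\frac Cy\le\frac Cy.$$
The function $e^{-tu}\mathsf I(u\ge0)$ has total variation at most two. Therefore
$$\Pr(T\ge t\mid\mathcal U)=M(t)e^{-t^2/2}\int_{[0,\infty)}e^{-tu}\,dF_t(u)=M(t)\big\{\bar\Phi(t)+O(e^{-t^2/2}/y)\big\}.$$
Since $\bar\Phi(t)\ge ce^{-t^2/2}/x$, the relative error is $O(\delta^{1/3}+x/y)=O(\delta^{1/3})$. ∎

### S3. Proof of Proposition 1

**Part (a).** We may assume $Z$ is not constant. Put $g_k=\mathsf E\{T_k(f)\mid U_k\}$, and write $\operatorname{sign}(g_k)=G(U_k)$ with $|G|\le1$. Then
$$\mathsf E|g_k|=k^{1/2}\,\mathsf E\{f(X_1)\gamma(Z_1)\},\qquad\gamma(z)=\mathsf E\,G(z+Z_2+\dots+Z_k).\tag{S.7}$$

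Suppose first that $Z$ has an absolutely continuous component. The convolution of two bounded integrable functions is continuous, so the law of $Z_1+Z_2$ dominates a positive multiple of a uniform law. Pair up the summands and count how many pairs use this uniform component. By a binomial tail bound, for large $k$ the law of $Z_2+\dots+Z_k$ equals $q*q*\mu_1+\mu_2$. Here $q$ is the density of a sum of $\lceil ck\rceil$ such uniforms, $\mu_1$ is a subprobability, and $\mu_2$ has mass at most $e^{-c'k}$.

The density $q$ is unimodal with height $O(k^{-1/2})$. Thus $\|q'\|_1=O(k^{-1/2})$ and $\|(q*q)''\|_1=O(k^{-1})$. Consequently, $\gamma$ differs from an affine function by at most $C(1+z^2)/k$.

In the lattice case, take the maximal span. Some convolution power charges two adjacent points. The same argument, with symmetric Bernoulli variables and second differences, gives the same bound on the lattice.

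Since $f$ is orthogonal to affine functions of $Z$, (S.7) gives $\mathsf E|g_k|\le Ck^{-1/2}$. Also, $\mathsf Eg_k^4\le\mathsf E\,T_k(f)^4\le C$. Hölder's inequality yields
$$\lambda_k(f)\le(\mathsf E|g_k|)^{2/3}(\mathsf Eg_k^4)^{1/3}\le Ck^{-1/3}.\tag{S.8}$$

**Part (b).** Functions of the stated form are clearly additive. Conversely, any $h\in\mathcal H$ is a function of $Z$, by the case $k=1$. Every tuple of atoms has positive probability. So two tuples with equal length and equal sum have the same total of $h$. It follows that
$$\chi\Big\{\sum_i(z_i-z_i')\Big\}=\sum_i\{h(z_i)-h(z_i')\},\qquad z_i,z_i'\in A,$$
is a well-defined homomorphism, and $h(z)=h(z_0)+\chi(z-z_0)$.

**Part (c).** The centered functions of $Z$ form a finite-dimensional space that contains $\mathcal H$ and every $\gamma_G$. On this space, $\mathcal H=\bigcap_{k\le k_0}\{D_k=0\}$ for some $k_0$. Hence $\|\gamma-\Pi\gamma\|\le C\max_{k\le k_0}D_k(\gamma)$. By (S.2),
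$$\langle f,\gamma_G\rangle=\langle f,\gamma_G-\Pi\gamma_G\rangle\le Cn^{-1/2}.$$
Now apply (S.1). ∎

### S4. Proof of Proposition 2

At a given location, put $a=(\bar Y_1+\bar Y_2)/2$, $b=1-a$, and $e=(\bar Y_1-\bar Y_2)^2/4$. By Hoeffding's inequality, with probability at least $1-4/m$, every location has
$$|a-1/2|\le(\log m/n)^{1/2},\qquad ne\le\log m.$$
Since $\hat\sigma_d^2=\bar Y_d(1-\bar Y_d)$, we have $\hat U^2=nA^2/(A+B)$, where
$$A=\sum_d\frac1{1-\bar Y_d}=\frac{2b}{b^2-e},\qquad B=\sum_d\frac1{\bar Y_d}=\frac{2a}{a^2-e}.$$
Let $\phi(u)=2nu^2/(2n+u^2)$. Then $\phi(\hat U)=2nF(a,e)$, where
$$\frac1{F(a,e)}=1+b-\frac eb+\frac{a(b^2-e)^2}{b^2(a^2-e)}.$$
The function $F$ is smooth near $(1/2,0)$, with $F(a,0)=a$ and $\partial_eF(1/2,0)=1$. Thus, uniformly over locations,
$$\phi(\hat U)=2na+2ne+O\{(\log m)^{3/2}n^{-1/2}\}.$$
Also, $2na=N(s)$ and $T^2/4=ne/\{2(ab-e)\}=2ne+o(1)$. This proves (3.3).

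Let $\mathcal A=\{s:1\le|T(s)|\le1.5\}$. A standard normal variable satisfies these inequalities with probability above $0.18$. So $|\mathcal A|\ge m/6$ with probability tending to one.

For $s\in\mathcal A$, we have $T(s)^2/4\in[0.25,0.57]$. If $p(s')>\tau$, then $T(s')^2/4<0.12$. By (3.3), with probability tending to one, the values of $\phi(\hat U)$ differ by at least $0.1$ for all such pairs. Since $|\phi'|\le n^{1/2}$, this gives $|\hat U(s)-\hat U(s')|\ge0.1\,n^{-1/2}$.

By the Cauchy–Schwarz inequality, $D^{\sf T}H^{-1}D\ge\{\hat U(s)-\hat U(s')\}^2/h_U^2$. For $s\in\mathcal A$, the numerator in (3.2) is therefore at most
$$m\exp\{-1/(200nh_U^2)\}\to0,$$
while the denominator is at least $1-\tau$. Hence $\hat\pi=1-\xi$ on $\mathcal A$ after truncation.

At $t=\xi/(1-\xi)$, all of $\mathcal A$ is rejected, and $t\sum_s\hat\pi(s)\le m\xi\le\alpha|\mathcal A|$. So NAPA rejects at least $m/6$ hypotheses with probability tending to one, and all of them are null. ∎

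### S5. Proofs of Theorem 3 and Corollary 1

Rescale each null location so that $\sigma_{s,1}=1$. For later use, we allow the auxiliary statistic to be any nonconstant affine function of
$$c_1\sum_{i\le n}\varepsilon_{i,1}+c_2\sum_{j\le n_2}\varepsilon_{j,2}+\sum_{i\le n}\zeta_i,\tag{S.9}$$
where the $\zeta_i$ are i.i.d. and independent of the data. The quantities $\lambda_k(f)$ and $\Lambda_n(s)$ then refer to $Z=c_1\varepsilon_1+c_2\varepsilon_2+\zeta$. Theorem 3 is the case $c_d=\sigma_{s,d}^{-2}$, $\zeta=0$.

**Step 1: known standard error.** Let unit $i$ consist of $\varepsilon_{i,1}$, $\zeta_i$, and the $\varepsilon_{j,2}$ with $(i-1)n_2/n<j\le in_2/n$. Let $\mathcal U_I$ be generated by the part of (S.9) that comes from the units in $I$. With true variances in its denominator, the test statistic is $T^0=n^{-1/2}\sum_if_i$, where
$$f_i=\omega\Big(\varepsilon_{i,1}-\frac n{n_2}\sum_{j\text{ in unit }i}\varepsilon_{j,2}\Big),\qquad\omega=(1+\sigma_{s,2}^2n/n_2)^{-1/2}.$$
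By (C1), the $f_i$ have uniformly bounded exponential moments.

An interval $I$ of $k$ units contains $k_2\ge k$ subjects from group 2, with $|k_2-kn_2/n|\le1$. Let $\varepsilon_1$ and $\varepsilon_2$ be one noise variable from each group in $I$. Exchangeability within groups gives
$$\Big\|\mathsf E\Big(\sum_{i\in I}f_i\,\Big|\,\mathcal U_I\Big)\Big\|\le\omega k\,\big\|\mathsf E(\varepsilon_1-\varepsilon_2\mid\mathcal U_I)\big\|+C.$$
The statistic generating $\mathcal U_I$ is a sum of $k$ copies of $Z$ plus an independent term. So the norm on the right is at most $C\{\lambda_k(f)/k\}^{1/2}$. Thus (2.1) holds with the nonincreasing sequence $C\{\lambda_k(f)+1/k\}$, whose root mean square is at most $C\{\Lambda_n(s)+n^{-1/2}\}$.

Apply Theorem 2 to $\pm T^0$ with $x=3(\log m)^{1/2}$. Then $\delta\to0$ uniformly over null locations. Taking trivial $\sigma$-fields gives the unconditional approximation as well.

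**Step 2: studentization.** For independent centered $\eta_i$ with $\mathsf E\exp(|\eta_i|^{1/2}/C)\le2$,
$$\Pr\Big(\Big|\sum_{i\le N}\eta_i\Big|\ge u\Big)\le2\exp\{-c\min(u^2/N,u^{1/2})\};$$
see Götze, Sambale and Sinulis (2021). Apply this to the centered squared noise, and Bernstein's inequality to the sample mean. A sample variance from $N$ subjects then satisfies
$$\Pr(|\hat\sigma^2/\sigma^2-1|>v)\le C\exp[-c\min\{Nv^2,(Nv)^{1/2}\}],\qquad0<v\le1.\tag{S.10}$$

Since $(\log m)^3=o(n)$, it follows that $T=T^0\{1+o(1/\log m)\}$ outside an event of probability at most $m^{-4}$. By Markov's inequality, the conditional probability of that event given $U(s)$ is at most $m^{-3}$, except with probability $1/m$.

Levels $y\ge m^{-2}$ correspond to thresholds at most $2(\log m)^{1/2}$. Multiplying such a threshold by $1+o(1/\log m)$ changes the normal tail by a factor $1+o(1)$. This proves (4.2) and its unconditional version.

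**Step 3: the FDR.** There are numbers $\eta\to0$ and events $E_s\in\sigma(U(s))$, $s\in\mathcal S_0$, such that $\Pr(E_s^c)\le\eta$ and the supremum in (4.2) is at most $\eta$ on $E_s$. We may also assume $\Pr\{p(s)\le y\}\le(1+\eta)y$ for $y\ge m^{-2}$. Subtracting the contribution of $E_s$,
$$\Pr\{p(s)\le y,\ E_s^c\}\le(1+\eta)y-(1-\eta)^2y\le3\eta y,\qquad m^{-2}\le y\le1.\tag{S.11}$$

Let $R_s\ge1$ be the number of rejections when $p(s)$ is replaced by zero. If $s$ is rejected, then $p(s)\le\tau$, so the replacement changes neither the weights nor $R$. The pair $(w(s),R_s)$ depends only on $U(s)$ and the other locations. By (C2),
$$\mathsf E\frac{\mathsf I(s\text{ rejected},\,E_s)}{\max(R,1)}\le\mathsf E\frac{\mathsf I\{p(s)\le\alpha w(s)R_s/m,\,E_s\}}{R_s}\le(1+\eta)\Big\{\frac{\alpha\,\mathsf Ew(s)}m+\frac1{m^2}\Big\}.$$
Summing over $\mathcal S_0$ gives the right side of (4.3).

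It remains to bound the number $J$ of rejected nulls at which $E_s$ fails. Put $q(s)=3\eta\max\{p(s),m^{-2}\}$ if $s$ is null and $E_s$ fails, and $q(s)=1$ otherwise. These variables are independent, and (S.11) gives $\Pr\{q(s)\le v\}\le v$. For such variables, the inequality of Simes (1986) states that
$$\Pr\{q_{(j)}\le vj/m\text{ for some }j\}\le v.$$
If $J>\eta^{1/2}R$, then $q_{(J)}\le3\eta KR/m\le3K\eta^{1/2}J/m$. Hence $\mathsf E\{J/\max(R,1)\}\le(1+3K)\eta^{1/2}\to0$. This proves Theorem 3.

For Corollary 1, exchangeability gives $\lambda_k(f)=0$ in case 1. Cases 2 and 4 follow from Proposition 1(a), since $Z$ has an absolutely continuous component or is lattice, respectively. Case 3 follows from Proposition 1(c). If the variance ratio is irrational, the sum of the $Z_i$ determines both integer sample totals, so $f\in\mathcal H$. ∎

### S6. Proof of Theorem 4

Let $h=\Pi f\ne0$. The variable $h(\varepsilon_1,\varepsilon_2)+h(\varepsilon_1',\varepsilon_2')$ is almost surely a function of $Z+Z'$. It is therefore unchanged when $\varepsilon_2$ and $\varepsilon_2'$ are swapped. Integrating out the primed variables gives $h=h_1(\varepsilon_1)+h_2(\varepsilon_2)$ with centered $h_1$ and $h_2$. Put
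$$L=\sum_{i\le n}h_1(\varepsilon_{i,1})+\sum_{j\le n_2}h_2(\varepsilon_{j,2}).$$
Add $n_2-n$ fictitious subjects to group 1, use the additivity of $h$ for $n_2$ pairs, and integrate the added subjects out. This shows that $L$ is a function of $U(s)$.

We have $\operatorname{Var}(L)\le n_2\|h\|^2$ and
$$\operatorname{Cov}(L,\bar Y_1-\bar Y_2)=(\sigma_{s,1}^2+\sigma_{s,2}^2)^{1/2}\|h\|^2.$$
So the correlation of $L$ with $\bar Y_1-\bar Y_2$ is at least $\|h\|K^{-1/2}$. By the central limit theorem, every subsequential limit of $(L/\|L\|,T)$ is bivariate normal with standard margins and at least this correlation. Hence, for a large fixed $a$,
$$\liminf_n\Pr\{p(s)\le\min(\tau,\alpha/2)\mid L>a\|L\|\}\ge3/4.$$

Let $q_n=\Pr(L>a\|L\|)$, which tends to $\bar\Phi(a)>0$, and take $w(s)=\mathsf I\{L(s)>a\|L\|\}/q_n$. For large $n$ these weights are uniformly bounded and have mean one.

With probability tending to one, at least $r=\lceil mq_n/2\rceil$ locations have weight $1/q_n$ and $p(s)\le\min(\tau,\alpha/2)$. They satisfy (3.1) for this $r$. Thus $R\ge1$ with probability tending to one, and every rejection is false. ∎

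### S7. Proof of Theorem 5

Rescale as in Section S5. The pilot size satisfies $n^{5/6}/(\log m)^{5/2}\to\infty$. By (S.10) and a union bound, there is a deterministic $\rho=o\{(\log m)^{-1/2}\}$ such that, with probability tending to one,
$$|\tilde\sigma_{s,d}^2/\sigma_{s,d}^2-1|\le\rho\quad\text{for all }s\in\mathcal S_0,\ d=1,2.$$
Condition on such a pilot sample. The remaining subjects satisfy (C1) with $2K$ in place of $K$. The auxiliary statistic has the form (S.9), with $c_d=\tilde\sigma_{s,d}^{-2}$ and centered normal $\zeta_i$ whose variance is of order $\nu^2$.

Write $f=f_0+\theta Z$ with $\operatorname{Cov}(f_0,Z)=0$. Since
$$\operatorname{Cov}(\varepsilon_1-\varepsilon_2,Z)=\sigma_{s,1}^2/\tilde\sigma_{s,1}^2-\sigma_{s,2}^2/\tilde\sigma_{s,2}^2,$$
we have $\|\theta Z\|\le C\rho$. Now apply (S.7) to $f_0$. For $k\ge2$, the normal component gives $|\gamma''|\le C/(k\nu^2)$, and so $\mathsf E|g_k|\le C\nu^{-2}k^{-1/2}$. The Hölder step in (S.8) then yields
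$$\lambda_k(f)\le2\|\theta Z\|^2+2\lambda_k(f_0)\le C\rho^2+C(k\nu^4)^{-1/3}.$$
This bound is trivial for $k=1$, and its constants depend only on $K$. Therefore
$$\max_{s\in\mathcal S_0}\Lambda_n(s)\log m\le C\rho^2\log m+C\nu^{1/3}\to0.$$
Section S5 now gives (4.3) conditionally on the pilot sample, uniformly over pilot samples of this kind. Taking expectations completes the proof. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* **57**.

Cai, T. T., Sun, W. and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *J. R. Stat. Soc. B* **81**.

Cai, T. T., Sun, W. and Xia, Y. (2022). LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. *J. Amer. Statist. Assoc.* **117**.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**.

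Dey, P. S. and Terlov, G. (2023). Stein's method for conditional central limit theorem. *Ann. Probab.* **51**.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gamboa, F., Klein, T. and Prieur, C. (2012). Conditional large and moderate deviations for sums of discrete random variables. Combinatoric applications. *Bernoulli* **18**.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika* **93**.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* **26**.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* **9**.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* **83**.

Janson, S. (2001). Moment convergence in conditional limit theorems. *J. Appl. Probab.* **38**.

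Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* **66**.

Lauritzen, S. L. (1988). *Extremal Families and Systems of Sufficient Statistics*. Springer.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. B* **81**.

Liu, W. (2014). Incorporation of sparsity information in large-scale multiple two-sample t tests. arXiv preprint.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.* **42**.

Ma, L., Xia, Y. and Li, L. (2022). NAPA: neighborhood-assisted and posterior-adjusted two-sample inference. arXiv:2201.10043.

Rudin, W. (1960). Fourier–Stieltjes transforms of measures on independent sets. *Bull. Amer. Math. Soc.* **66**.

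Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73**.

Skovgaard, I. M. (1987). Saddlepoint expansions for conditional distributions. *J. Appl. Probab.* **24**.

Statulevičius, V. A. (1966). On large deviations. *Z. Wahrsch. Verw. Gebiete* **6**.

Steck, G. P. (1957). Limit theorems for conditional distributions. *Univ. California Publ. Statist.* **2**.

Xia, Y., Cai, T. T. and Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. *J. Amer. Statist. Assoc.* **115**.
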